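# On the limits of the projected gradient method for vector optimization from distant initial points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Graña Drummond proved that, for cone-convex vector optimization problems satisfying a completeness condition, the projected gradient method converges from every initial point. They also suggested that running it from many points should approximate the solution set. We examine this suggestion when the initial points are far away. We consider strongly convex objectives with bounded Hessians, without constraints or on large balls, and a small step parameter for which the Armijo rule accepts the unit step. We first show that every boundary point of the solution set is the limit of runs that start arbitrarily far from it. Random runs behave very differently. Suppose that the ordering cone is semialgebraic and that the Hessians converge at infinity to a generic limit. Then, for all but finitely many values of the step parameter, there are finitely many curves such that, as the initial point recedes along almost any ray, the limit of the method accumulates precisely on one of them. With $m\ge3$ criteria, these curves have zero $(m-1)$-dimensional measure. For the Paretian cone there are at most $2m$ of them, and for generic bicriteria quadratic problems they shrink to at most four points as the step parameter tends to zero.

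**Keywords:** vector optimization; projected gradient method; multistart; solution set; genericity; invariant curves

**AMS Subject Classification:** 90C29; 90C30; 37N40

## 1 Introduction

A vector optimization problem with $m$ criteria usually has an $(m-1)$-dimensional set of solutions, and a decision maker often wants to see a representative part of it. Scalarization techniques produce different solutions by changing a vector of weights. Descent methods choose the weights by themselves, so the usual way of obtaining different solutions from them is to change the initial point.

The steepest descent method was developed for multicriteria and vector problems in [7, 10], and its projected version in [9]. Fukuda and Graña Drummond [8] showed that, for cone-convex objectives and under a completeness condition, the projected gradient method with an Armijo-like rule converges to a weakly efficient point, however bad the initial guess is. In their final section they expressed the expectation that different initial points would yield an approximation of the solution set. The two statements together raise a question: *which solutions does the method return when the initial guesses are bad?*

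Later work gives convergence rates [18] and studies the associated continuous dynamics [1], where the limit can be identified in special examples. Subdivision techniques [5] and front descent methods [4, 14] have been designed as alternatives to independent restarts. We know of no result describing how the limits of independent runs are distributed over the solution set.

Here we answer the question for unconstrained strongly convex problems with bounded Hessians, when the step parameter is small enough. All boundary points of the solution set can be reached from arbitrarily far away (Theorem 4.3). However, if the cone is semialgebraic and the Hessians have a generic limit at infinity, then, apart from finitely many values of the step parameter, almost all distant initial points lead near finitely many curves (Theorem 6.2). Thus, if $m\ge3$ and some solution is regular, any fixed number of distant random starts misses nearly all of the solution set, with probability tending to one (Corollary 6.3). For polyhedral cones we count the curves, and for quadratic objectives we describe them explicitly (Theorem 6.4).

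The closest phenomenon that we know of is the alignment of scalar gradient trajectories with the slowest eigendirection near a nondegenerate minimizer, recently studied by Bégout, Bolte, Mariotti and Silva [2]. That alignment has no effect on the limit. In our case the alignment occurs at infinity and determines where the limit lies. It is governed by a nonlinear map, because the weights change with the iterate, and the search direction is in general only Hölder continuous [17]. The key estimate is that the smallest of a family of Rayleigh quotients decreases under this map. We combine it with three known techniques: avoidance of unstable fixed points [15, 16], genericity through the Minty parametrization and Sard's theorem, as in [6], and invariant cones [13].

The paper is organized as follows. Section 2 states the problem and the assumptions, and Section 3 collects some tools. Section 4 recalls the algorithm and studies the map that sends an initial point to its limit. Section 5 analyzes the method at infinity. The main results are in Section 6, and Section 7 discusses their scope.

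## 2 The problem

Let $m,n\ge2$, and let $K\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We write $y\preceq y'$ if $y'-y\in K$, and $y\prec y'$ if $y'-y\in\operatorname{int}(K)$. Given $f\colon\mathbb R^n\to\mathbb R^m$, we consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n .$$

Its solution set $S$ consists of the *weakly efficient* points, that is, the points $x$ for which no $x'$ satisfies $f(x')\prec f(x)$.

Fix $e\in\operatorname{int}(K)$, let $K^*$ be the dual cone, and put

$$G:=\{w\in K^*:\langle w,e\rangle=1\},\qquad f_w:=\langle w,f\rangle .$$

The set $G$ is compact and convex, and it spans $\mathbb R^m$. The following hypothesis is in force throughout.

**Assumption 2.1.** *The function $f$ is $C^2$, and there are constants $0<\mu\le L$ such that the eigenvalues of $\nabla^2f_w(x)$ lie in $[\mu,L]$ for all $w\in G$ and $x\in\mathbb R^n$.*

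Each $f_w$ then has a unique minimizer $x(w)$, and the usual scalarization theorem gives $S=x(G)$. By the implicit function theorem, $x(\cdot)$ is $C^1$. Its derivative in a direction $d\in e^\perp$ is $-\nabla^2f_w(x)^{-1}Jf(x)^\top d$, where $x=x(w)$ and $Jf$ is the Jacobian.

We call $x\in S$ *regular* if $Jf(x)$ has rank $m-1$ (compare [12]), and we denote the set of regular solutions by $S_{\rm reg}$. Since $Jf(x(w))^\top w=0$, regularity means that $Jf(x)^\top$ is injective on $e^\perp$. Writing $\mathcal H^{m-1}$ for Hausdorff measure, we get from the area formula

$$\mathcal H^{m-1}(S)<\infty,\qquad \mathcal H^{m-1}(S\setminus S_{\rm reg})=0,\qquad \mathcal H^{m-1}(S)>0\ \text{ if } S_{\rm reg}\ne\emptyset. \tag{1}$$

If $m\le n$, then $S$ has empty interior, so it coincides with its boundary $\partial S$.

Our main theorem needs one more hypothesis.

**Assumption 2.2.** *The cone $K$ is semialgebraic, and there is a tuple $Q=(Q_1,\dots,Q_m)$ of symmetric matrices such that $\nabla^2f_i(x)\to Q_i$ as $\|x\|\to\infty$, for each $i$.*

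Polyhedral, second-order and semidefinite cones are semialgebraic. The condition on $f$ holds for quadratic objectives, and it is not affected by modifying $f$ on a bounded set.

## 3 Preliminaries

For an $m\times n$ matrix $J$, let $\Gamma(J)$ be the point of least norm of $J^\top G$. It is the only $g\in J^\top G$ such that

$$\langle J^\top w,g\rangle\ge\|g\|^2\quad\text{for all }w\in G. \tag{2}$$

The map $\Gamma$ is continuous and positively homogeneous. If $K$ is semialgebraic, then so are $\Gamma$ and the orthogonal projection $P$ onto $G$. We will use the fact that the domain of a semialgebraic map splits into finitely many connected analytic submanifolds, on each of which the map is analytic [3].

**Lemma 3.1.** *Suppose that $\bar J^\top$ is injective on $e^\perp$. For $J$ near $\bar J$, there is a unique $w\in G$ with $J^\top w=\Gamma(J)$, and it is a Lipschitz function of $J$.*

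*Proof.* There is $\alpha>0$ such that $\|J^\top d\|\ge\alpha\|d\|$ for all $d\in e^\perp$ and all $J$ near $\bar J$. Let $w,w'$ correspond to two such matrices $J,J'$. By (2),

$$\langle JJ^\top w,w-w'\rangle\le0\le\langle J'J'^\top w',w-w'\rangle .$$

Therefore

$$\alpha^2\|w-w'\|^2\le\langle JJ^\top(w-w'),w-w'\rangle\le\langle(J'J'^\top-JJ^\top)w',w-w'\rangle ,$$

and both claims follow. □

We also need the following consequence of the center-stable manifold theorem.

**Theorem 3.2.** *([16, Theorem 4]) Let $F$ be a continuous map of a smooth manifold into itself. Assume that $F$ is $C^1$ near its fixed points and that preimages of null sets under $F$ are null. Then the points whose orbits converge to a fixed point at which $DF$ has an eigenvalue of modulus greater than one form a null set.*

## 4 The algorithm

For a closed convex feasible set $C$, the method of [8, 9] reads as follows.

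**Algorithm 4.1.** *The projected gradient method.*

1. Take $x^0\in C$, $\beta>0$, $\nu>1$ and $\sigma\in(0,1)$, and set $k=0$.
2. Let $v^k$ minimize $\beta\max_{w\in G}\langle w,Jf(x^k)v\rangle+\|v\|^2/2$ over $v\in C-x^k$. Stop if $v^k=0$.
3. Let $t_k$ be the largest $t\in\{1,\nu^{-1},\nu^{-2},\dots\}$ with $f(x^k+tv^k)\preceq f(x^k)+\sigma tJf(x^k)v^k$.
4. Put $x^{k+1}=x^k+t_kv^k$, increase $k$ by one and return to step 2.

The framework of [8] allows any compact generating set in the role of $G$, and its algorithm is stated with the unit vectors of $K^*$. For the Paretian, second-order and semidefinite cones, that choice gives the same directions as ours, for a suitable $e$. Indeed, only the extreme unit vectors matter when $Jf(x)v\preceq0$, and for these cones they lie in a hyperplane.

We take $C=\mathbb R^n$ and assume from now on that

$$\beta L<1\quad\text{and}\quad\beta L\le2(1-\sigma). \tag{3}$$

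The second inequality follows from the first if $\sigma\le1/2$. Define

$$g(x):=\Gamma(Jf(x)),\qquad T(x):=x-\beta g(x),\qquad q:=1-\beta\mu .$$

By (2), the objective in step 2 is bounded below by $\beta\langle g(x^k),v\rangle+\|v\|^2/2$, with equality at the minimizer $v=-\beta g(x^k)$ of this bound. Hence $v^k=-\beta g(x^k)$. Moreover, for $v=-\beta g(x)$ and $w\in G$,

$$f_w(x+v)-f_w(x)-\sigma\langle\nabla f_w(x),v\rangle\le\beta\Big(\frac{\beta L}2-(1-\sigma)\Big)\|g(x)\|^2\le0 .$$

So $t_k=1$ and $x^k=T^k(x^0)$.

Since $\|g(x)\|=\min_{w\in G}\|\nabla f_w(x)\|$, the function $\|g\|$ is $L$-Lipschitz and vanishes exactly on $S$. With $c:=\max_{w\in G}\|\nabla f_w(0)\|$, we also have

$$\mu\|x\|-c\le\|g(x)\|\le L\|x\|+c,\qquad \|T(x)\|\le q\|x\|+\beta c. \tag{4}$$

In particular, every ball centered at the origin with radius at least $c/\mu$ is invariant under $T$. If $C$ is such a ball, Algorithm 4.1 generates the same iterates as for $C=\mathbb R^n$.

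The linear convergence in the next lemma is well known (see [18] for the multicriteria case).

**Lemma 4.2.** *For every $x$,*

$$(1-\beta L)\|g(x)\|\le\|g(T(x))\|\le q\|g(x)\| .$$

*The limit $\Phi(x):=\lim_kT^k(x)$ exists, belongs to $S$ and satisfies*

$$\|\Phi(x)-T^k(x)\|\le q^k\|g(x)\|/\mu\quad\text{for all }k\ge0. \tag{5}$$

*The map $\Phi$ is continuous, fixes $S$ pointwise and satisfies $\Phi\circ T=\Phi$.*

*Proof.* The lower bound holds because $\|g\|$ is $L$-Lipschitz. If $g(x)=\nabla f_w(x)$, then $\nabla f_w(T(x))=(I-\beta H)g(x)$, where $H$ is an average of Hessians of $f_w$. This gives the upper bound. Summing the step lengths yields (5), so the continuous maps $T^k$ converge locally uniformly. The remaining claims follow. □

Our first result supports the expectation in [8]: discarding all initial points in a bounded set loses no boundary solution.

**Theorem 4.3.** *Under Assumption 2.1 and condition (3), for every $R>0$,*

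$$\Phi\big(\{x\notin S:\|x\|\ge R\}\big)=\partial S .$$

*In particular, if $m\le n$, every solution is the limit of runs that start arbitrarily far away.*

*Proof.* By Lemma 4.2, a run that starts outside $S$ stays outside $S$, so its limit lies in $\partial S$.

For the converse, note first that $T$ is onto. Indeed, given $z$, the map $x\mapsto z+\beta g(x)$ sends a large ball into itself, by (3) and (4), and Brouwer's theorem provides a fixed point. Put $M:=LR+c$ and

$$X:=\{x: M\le\|g(x)\|\le M/(1-\beta L)\}.$$

By (4), $X$ is a compact subset of $\{x\notin S:\|x\|\ge R\}$. Let $0<\|g(x)\|<M$, and choose successive preimages of $x$ under $T$. Each of them multiplies $\|g\|$ by a factor between $1/q$ and $1/(1-\beta L)$, so one of them lies in $X$. Thus $\Phi(x)\in\Phi(X)$. Given $\bar x\in\partial S$, let $x\to\bar x$ from outside $S$. Since $\Phi$ is continuous and $\Phi(X)$ is compact, we obtain $\bar x=\Phi(\bar x)\in\Phi(X)$. □

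A continuous map can send an arc onto a set of large dimension. The next lemma rules this out for $\Phi$ at regular solutions. Here $\dim$ denotes Hausdorff dimension.

**Lemma 4.4.** *If $K$ is semialgebraic, then $\dim(\Phi(X)\cap S_{\rm reg})\le\dim X$ for every $X\subset\mathbb R^n$.*

*Proof.* Being semialgebraic, $\Gamma$ is Lipschitz on each member of a countable cover of its domain. As $Jf$ is Lipschitz, the same is true of $T$. Hence $\dim T^k(X)\le\dim X$ for all $k$.

Let $\bar x=x(\bar w)$ be regular, and put $H:=\nabla^2f_{\bar w}(\bar x)$. For $x,x'$ near $\bar x$, let $w,w'$ be the weights given by Lemma 3.1, and write

$$\xi:=x-x',\qquad\zeta:=g(x)-g(x'),\qquad\Delta:=Jf(x)-Jf(x').$$

Then $w-w'$, $\zeta$ and $\Delta$ are $O(\|\xi\|)$. Apply (2) at $x$ with the weight $w'$, and at $x'$ with the weight $w$. Adding the two inequalities gives

$$\|\zeta\|^2\le\langle g(x),\Delta^\top w'\rangle-\langle g(x'),\Delta^\top w\rangle=\langle\zeta,\Delta^\top w\rangle+\langle g(x),\Delta^\top(w'-w)\rangle .$$

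As $x,x'\to\bar x$, we have $\Delta^\top w=H\xi+o(\|\xi\|)$, and the last term is $o(\|\xi\|^2)$. Therefore, in the norm $\|\xi\|_H^2:=\langle\xi,H\xi\rangle$,

$$\|T(x)-T(x')\|_H^2\le\|\xi\|_H^2-\beta(2-\beta L)\|\zeta\|^2+o(\|\xi\|^2).$$

So, for each $\varepsilon>0$, the map $T$ is $(1+\varepsilon)$-Lipschitz in this norm on some neighborhood of $\bar x$. By (5), runs starting in a small enough open neighborhood $V$ of $\bar x$ never leave the first one. For $x,x'\in V$ and all $k$, it follows that

$$\|\Phi(x)-\Phi(x')\|\le\text{const}\cdot\big((1+\varepsilon)^k\|\xi\|+q^k\big).$$

Take the least $k$ with $q^k\le\|\xi\|$. This shows that $\Phi$ is Hölder continuous on $V$ with exponent $1-\log(1+\varepsilon)/\log(1/q)$.

Thus, for each $\alpha\in(0,1)$, we can cover $S_{\rm reg}$ by countably many open sets $V_j$ on which $\Phi$ is $\alpha$-Hölder. The set $\Phi(X)\cap S_{\rm reg}$ is contained in the union of the sets $\Phi(T^k(X)\cap V_j)$, each of dimension at most $\dim X/\alpha$. Now let $\alpha\to1$. □

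## 5 The method at infinity

In this section and the next, Assumption 2.2 is in force. Let $Q_w:=\sum_iw_iQ_i$, and let $J_0(x)$ be the matrix with rows $(Q_ix)^\top$, so that $J_0(x)^\top w=Q_wx$. Define

$$g_0(x):=\Gamma(J_0(x)),\qquad T_0(x):=x-\beta g_0(x).$$

Both maps are positively homogeneous. Since $Jf(x)=J_0(x)+o(\|x\|)$ at infinity,

$$T(Rx)/R\to T_0(x)\quad\text{as }R\to\infty,\text{ uniformly on compact sets.} \tag{6}$$

For $w\in G$, the eigenvalues of $Q_w$ lie in $[\mu,L]$. As $T_0(y)=(I-\beta Q_w)y$ for some $w\in G$, we have $0<\|T_0(y)\|\le\|y\|$ for $y\ne0$. So $\hat T(y):=T_0(y)/\|T_0(y)\|$ is a continuous map of the unit sphere $\mathbb S^{n-1}$ into itself. For unit vectors $y$, put

$$r(y):=\min_{w\in G}\langle y,Q_wy\rangle,\qquad Z:=\{u\in\mathbb S^{n-1}:g_0(u)=r(u)u\}.$$

The following estimate shows that $\hat T$ is a descent method for $r$.

**Lemma 5.1.** *There is a continuous function $\delta\ge0$ on $\mathbb S^{n-1}$, vanishing exactly on $Z$, such that*

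$$r(\hat T(y))\le r(y)-\beta(1-\beta L)\,\delta(y).$$

*In particular, $Z$ is the set of fixed points of $\hat T$.*

*Proof.* Write $g_0(y)=\rho y+h$ with $h\perp y$, and let $r:=r(y)$. Since $g_0(y)=Q_wy$ for some $w\in G$, we have $r\le\rho\le L$ and $\|g_0(y)\|^2\le L\rho$. The last inequality means that $\|h\|^2\le\rho(L-\rho)$. Define

$$\delta=\delta(y):=\|g_0(y)\|^2-\rho r=\|h\|^2+\rho(\rho-r).$$

This function is continuous and nonnegative, and it vanishes exactly on $Z$.

Let $w'\in G$ attain the minimum in $r(y)$, and put $B:=Q_{w'}-rI$. Then $\langle By,y\rangle=0$ and, by (2),

$$\langle By,h\rangle=\langle Q_{w'}y,g_0(y)\rangle-\rho r\ge\delta .$$

Furthermore,

$$\langle Bh,h\rangle\le(L-\rho)\|h\|^2+(\rho-r)\|h\|^2\le(L-\rho)\delta .$$

Now $T_0(y)=ay-\beta h$, where $a:=1-\beta\rho$ is at least $\beta(L-\rho)$ and at least $1-\beta L$. Hence

$$\langle BT_0(y),T_0(y)\rangle\le-2a\beta\delta+\beta^2(L-\rho)\delta\le-\beta(1-\beta L)\delta .$$

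Dividing by $\|T_0(y)\|^2\le1$ gives the estimate. It implies that fixed points belong to $Z$, and the converse is clear. □

If $g_0$ is differentiable at $u\in Z$, homogeneity gives $Dg_0(u)u=r(u)u$.

**Definition 5.2.** *The tuple $Q$ is* nondegenerate *if, for every $u\in Z$, the map $\Gamma$ is $C^1$ near $J_0(u)$ and $r(u)$ is an algebraically simple eigenvalue of $Dg_0(u)$. In that case, $u\in Z$ is a* sink *if all the other eigenvalues $\lambda$ of $Dg_0(u)$ satisfy $|1-\beta\lambda|<1-\beta r(u)$.*

Nondegeneracy does not involve $\beta$. Let $\mathcal Q$ be the open set of tuples such that $Q_w$ is positive definite for all $w\in G$.

**Proposition 5.3.** *Lebesgue almost every $Q\in\mathcal Q$ is nondegenerate.*

*Proof.* Recall that $P$ is the projection onto $G$. For $u\in\mathbb S^{n-1}$, $\rho>0$ and $p\in\mathbb R^m$, define

$$\Psi(u,\rho,p;Q):=\big(J^\top P(p)-\rho u,\ \rho Ju+p-P(p)\big)\in\mathbb R^n\times\mathbb R^m,\qquad J:=J_0(u).$$

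Every $u\in Z$ gives a zero of $\Psi$. Indeed, take $\rho=r(u)$, a weight $w\in G$ with $J^\top w=\rho u$, and $p=w-\rho Ju$. Then $P(p)=w$, by (2).

We claim that, at any zero, the derivative of $\Psi$ with respect to $(Q,\rho)$ is onto. Put $w=P(p)$, so that $\langle w,Ju\rangle=\rho$. Varying $Q$ changes $J$ by an arbitrary matrix $\dot J$, and the derivative is

$$(\dot J,\dot\rho)\mapsto(\dot J^\top w-\dot\rho u,\ \rho\dot Ju+\dot\rho Ju).$$

If $(\xi,\zeta)$ is orthogonal to its range, then $w\xi^\top+\rho\zeta u^\top=0$ and $\langle\xi,u\rangle=\langle\zeta,Ju\rangle$. The first equation gives $\xi=\alpha u$ and $\zeta=-\alpha w/\rho$ for some scalar $\alpha$. The second then reads $\alpha=-\alpha$, which proves the claim.

Split $\mathbb R^m$ into finitely many analytic submanifolds $\mathcal M$ on which $P$ is analytic. By the parametric transversality theorem [11], for almost every $Q$, zero is a regular value of $\Psi(\cdot\,;Q)$ on each $\mathbb S^{n-1}\times(0,\infty)\times\mathcal M$. Fix such a $Q$, a point $u\in Z$ and a corresponding zero $(u,\rho,p)$. Counting dimensions, we see that $p$ lies in an open piece $\mathcal M$ and that the derivative $D\Psi$ with respect to $(u,\rho,p)$ is invertible.

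Consider now $F(J,p):=JJ^\top P(p)+p-P(p)$, which vanishes at our $(J,p)$. By (2), any zero of $F$ satisfies $\Gamma(J)=J^\top P(p)$. The matrix $\Pi:=DP(p)$ is symmetric with eigenvalues in $[0,1]$, because $P$ is the nonexpansive gradient of a convex function. Suppose that

$$D_pF\,\dot p=JJ^\top\Pi\dot p+(I-\Pi)\dot p=0 .$$

Taking the inner product with $\Pi\dot p$ gives $J^\top\Pi\dot p=0$, and then $(I-\Pi)\dot p=0$. So $(0,0,\dot p)\in\ker D\Psi$, whence $\dot p=0$. By the implicit function theorem, $F=0$ defines $p$ as a $C^1$ function of the matrix near $J$. Thus $\Gamma$ is $C^1$ near $J$.

Finally, if $\rho$ is a multiple eigenvalue of $Dg_0(u)$, there are $\dot\rho\in\mathbb R$ and a nonzero $\dot u\perp u$ such that

$$Dg_0(u)\dot u=\rho\dot u+\dot\rho u. \tag{7}$$

Let $p(x)$ be the above implicit function evaluated at $J_0(x)$. For $x$ near $u$,

$$J_0(x)^\top P(p(x))-g_0(x)=0,\qquad J_0(x)g_0(x)+p(x)-P(p(x))=0 .$$

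Differentiating along $\dot u$ and using (7), we find that $(\dot u,\dot\rho,Dp(u)\dot u)\in\ker D\Psi$. This is a contradiction. □

**Proposition 5.4.** *Let $Q$ be nondegenerate. Then $Z$ is finite. There is a finite set $\mathcal E(Q)$ such that, if $\beta\notin\mathcal E(Q)$, the sequence $\{\hat T^k(y)\}$ converges to a sink for almost every $y\in\mathbb S^{n-1}$.*

*Proof.* If $u\in Z$ were an accumulation point of $Z$, a limiting secant direction $\dot u$ would satisfy (7) with $\rho=r(u)$, against the simplicity of this eigenvalue. So the compact set $Z$ is finite. By Lemma 5.1, every orbit of $\hat T$ has all its cluster points in $Z$, and its increments tend to zero. Hence it converges to a point of $Z$.

We exclude two kinds of values of $\beta$. First, let $u\in Z$, $\rho=r(u)$, and let $\lambda\ne\rho$ be an eigenvalue of $Dg_0(u)$. The equation $|1-\beta\lambda|=1-\beta\rho$ implies $\beta(|\lambda|^2-\rho^2)=2(\operatorname{Re}\lambda-\rho)$, which has at most one solution. We exclude these solutions. The eigenvalues of $D\hat T(u)$ are the numbers $(1-\beta\lambda)/(1-\beta\rho)$. So, if $u$ is not a sink, one of them has modulus greater than one.

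Second, $g_0$ is semialgebraic, so it is analytic on each of finitely many connected open sets that cover almost all of $\mathbb R^n$. Pick a point in each of them, and exclude the values of $\beta$ for which $\det(I-\beta Dg_0)$ vanishes at one of these points. By analyticity, for the remaining values $T_0$ is a local diffeomorphism near almost every point. Therefore preimages of null sets under $T_0$ are null. By homogeneity the same holds for $\hat T$, and Theorem 3.2 completes the proof. □

## 6 Limits from distant initial points

We now show that the original iteration, coming from infinity in the direction of a sink, forgets all but one of its coordinates. By a *curve* we mean a continuous image of a compact interval, possibly reduced to a point.

**Lemma 6.1.** *Let $Q$ be nondegenerate and let $u$ be a sink. There is a Lipschitz map $\psi\colon[M,M']\to\mathbb R^n$ such that the curve $\Lambda_u:=\Phi(\psi([M,M']))$ has the following property. If $y\in\mathbb S^{n-1}$ and $\hat T^k(y)\to u$, then the set of cluster points of $\Phi(Ry)$, as $R\to\infty$, is exactly $\Lambda_u$.*

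*Proof.* **Step 1: a trapping region.** Put $A:=I-\beta Dg_0(u)$ and $a:=1-\beta r(u)\in(0,1)$, so that $Au=au$. Since $u$ is a sink, $\mathbb Ru$ has an $A$-invariant complement $E$, with a norm $|\cdot|$ such that $|Az|\le b|z|$ on $E$ for some $b<a$. Write $x=s(x)u+z(x)$ with $z(x)\in E$, and set $|x|:=\max\{|s(x)|,|z(x)|\}$. Choose $\varepsilon>0$ so that $a_\pm:=a\pm2\varepsilon$ satisfy $b+2\varepsilon<a_-$ and $a_+<1$.

For $\eta\in(0,1]$ and $M>0$, consider the closed convex set

$$W:=\{x:s(x)\ge M,\ |z(x)|\le\eta s(x)\}.$$

If $\eta$ is small and $M$ is large, then on $W$ the matrix $Jf(x)/s(x)$ is close to $J_0(u)$, and the derivative of $Jf$ is close to the linear map $J_0$. Since $D\Gamma$ is continuous near $J_0(u)$ and homogeneous of degree zero, we can arrange that $T$ is $C^1$ near $W$ and

$$|T(x)-T(x')-A(x-x')|\le\varepsilon|x-x'|\quad\text{for all }x,x'\in W. \tag{8}$$

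By (6), after increasing $M$ we also have $|T(su)-asu|\le\varepsilon\eta s$ for $s\ge M$. Thus $|T(x)-Ax|\le2\varepsilon\eta s(x)$ on $W$, which implies

$$a_-s(x)\le s(T(x))\le a_+s(x),\qquad|z(T(x))|\le\eta s(T(x))\quad\text{for all }x\in W. \tag{9}$$

So a run can leave $W$ only when $s$ falls below $M$.

Let $W_k$ be the set of points $T^k(x)$ such that $x,T(x),\dots,T^k(x)\in W$. These sets decrease with $k$, and they are closed by (9).

**Step 2: the sets $W_k$ become thin.** Put $\kappa:=(b+\varepsilon)/a_-<1$. We claim that, for $x,x'\in W_k$,

$$|z(x)-z(x')|\le\max\big\{|s(x)-s(x')|,\ \kappa^k(s(x)+s(x'))\big\}. \tag{10}$$

Take orbits $x_0,\dots,x_k=x$ and $x_0',\dots,x_k'=x'$ in $W$, and let $d_j:=x_j-x_j'$. If $|z(d_j)|\le|s(d_j)|$ for some $j<k$, then (8) gives

$$|z(d_{j+1})|\le(b+\varepsilon)|s(d_j)|\le(a-\varepsilon)|s(d_j)|\le|s(d_{j+1})| .$$

Hence either $|z(d_k)|\le|s(d_k)|$, or $|z(d_j)|>|s(d_j)|$ for all $j$. In the second case, (8) and (9) yield

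$$|z(d_k)|\le(b+\varepsilon)^k\big(s(x_0)+s(x_0')\big)\le\kappa^k\big(s(x)+s(x')\big).$$

This proves (10).

**Step 3: all levels are attained.** Let $\gamma\colon[R_0,\infty)\to W$ be continuous, with $s(\gamma(R))\to\infty$, and let $t\ge M$. We claim that there are numbers $R_k\to\infty$ such that, for large $k$,

$$T^k(\gamma(R_k))\in W_k\quad\text{and}\quad s\big(T^k(\gamma(R_k))\big)=t. \tag{11}$$

By (9), the continuous function $R\mapsto\min_{0\le j\le k}s(T^j(\gamma(R)))$ tends to infinity with $R$, and its value at $R_0$ is less than $t$ when $k$ is large. Let $R_k$ be a point where it equals $t$. Then (9) gives (11), and also $s(\gamma(R_k))\ge a_+^{-k}t$. The latter forces $R_k\to\infty$.

**Step 4: the curve.** Taking $\gamma(R)=Ru$ in Step 3, we see that the nested compact sets $W_k\cap\{s=t\}$ are nonempty for each $t\ge M$. By (10), their intersection is a single point $\psi(t)$, the map $\psi$ is Lipschitz on $[M,\infty)$, and

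$$|x-\psi(s(x))|\le2\kappa^ks(x)\quad\text{for all }x\in W_k. \tag{12}$$

Put $M':=M/a_-$. If $t>M'$, then $T(\psi(t))$ lies in every $W_k$, so it equals $\psi(t')$ for some $t'\in[M,a_+t]$. Consequently

$$\Lambda_u:=\Phi\big(\psi([M,M'])\big)=\Phi\big(\psi([M,\infty))\big). \tag{13}$$

Now suppose that $\hat T^k(y)\to u$. Choose $k_0$ such that $y':=T_0^{k_0}(y)$ satisfies $|z(y')|<\eta s(y')$. By (6),

$$\gamma(R):=T^{k_0}(Ry)=R\,(y'+o(1)).$$

So $\gamma(R)\in W$ for large $R$, and $s(\gamma(R))\to\infty$. Let $x_R$ be the first iterate of $\gamma(R)$ with $s(x_R)\le M'$. By (9), $x_R\in W_{k(R)}$, where $k(R)\to\infty$. By (12), all cluster points of $x_R$ lie in $\psi([M,M'])$. Since $\Phi(Ry)=\Phi(x_R)$ and $\Phi$ is continuous, all cluster points of $\Phi(Ry)$ lie in $\Lambda_u$.

Conversely, for $t\in[M,M']$, relations (11) and (12) give $T^k(\gamma(R_k))\to\psi(t)$. Hence $\Phi(R_ky)\to\Phi(\psi(t))$. □

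We can now prove our main result. Recall from Proposition 5.3 that its hypothesis on $Q$ holds for almost every $Q$.

**Theorem 6.2.** *Let Assumptions 2.1 and 2.2 hold, with $Q$ nondegenerate. Let $\beta$ satisfy (3) and lie outside the finite set $\mathcal E(Q)$. Then there are finitely many curves $\Lambda_u\subset S$, one for each sink $u$, with the following properties.*

*i) For almost every $y\in\mathbb R^n$, the set of cluster points of $\Phi(Ry)$, as $R\to\infty$, is one of these curves.*

*ii) Their union $\Lambda$ satisfies $\dim(\Lambda\cap S_{\rm reg})\le1$. If $m\ge3$, then $\mathcal H^{m-1}(\Lambda)=0$.*

*Proof.* Item (i) follows from Proposition 5.4 and Lemma 6.1. The set $\Lambda$ is the image under $\Phi$ of a finite union of Lipschitz arcs, so item (ii) follows from Lemma 4.4 and (1). □

**Corollary 6.3.** *Under the hypotheses of Theorem 6.2, suppose that $m\ge3$ and that some solution is regular. For each $\alpha\in(0,1)$, there are $\varepsilon>0$ and a compact set $S'\subset S$ with*

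$$\mathcal H^{m-1}(S')\ge\alpha\,\mathcal H^{m-1}(S)>0$$

*such that, for any $N$ and any random vectors $Y_1,\dots,Y_N$ in $\mathbb R^n$, each having a density,*

$$\lim_{R\to\infty}\mathbb P\Big(\min_{1\le j\le N}\operatorname{dist}\big(\Phi(RY_j),S'\big)\le\varepsilon\Big)=0 .$$

*Proof.* By (1) and Theorem 6.2 (ii), the set $S':=\{x\in S:\operatorname{dist}(x,\Lambda)\ge2\varepsilon\}$ has the required measure when $\varepsilon$ is small. By Theorem 6.2 (i), $\operatorname{dist}(\Phi(RY_j),\Lambda)\to0$ almost surely, for each $j$. □

The corollary covers initial points drawn uniformly from a large box, or from a Gaussian distribution with large variance. By (4), it also covers Algorithm 4.1 on the feasible set $C=\{x:\|x\|\le R\}$, with initial points drawn uniformly from $C$.

For polyhedral cones the curves can be counted. The next theorem also treats the case $m=2$, in which a bound on their dimension says nothing.

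**Theorem 6.4.** *Under the hypotheses of Theorem 6.2, suppose that $K$ is polyhedral with $\ell$ facets.*

*i) Every sink $u$ is a unit eigenvector of $Q_w$, for some vertex $w$ of $G$, associated with its smallest eigenvalue, which is simple. The sinks do not depend on $\beta$, and there are at most $2\ell$ of them.*

*ii) If $f$ is quadratic, then for such $u$ and $w$ there is $t_u\ge0$, independent of $\beta$, such that*

$$\Lambda_u=\Big\{\Phi\big(x(w)+tu\big):\ t_u\le t\le\frac{t_u}{1-\beta r(u)}\Big\}.$$

*iii) Let $f$ be quadratic and $m=2$. Write $G=[w^1,w^2]$ and $d:=w^1-w^2$, and assume that*

$$\langle g(x),Q_d\,g(x)\rangle\ne0\quad\text{whenever }\nabla f_{w^1}(x)=\nabla f_{w^2}(x). \tag{14}$$

*Then $S$ is connected and has more than one point, while each of the at most four curves $\Lambda_u$ shrinks to a point as $\beta\to0$. Condition (14) holds for almost every quadratic $f$.*

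*Proof.* (i) Let $u$ be a sink, $\rho:=r(u)$ and $\bar J:=J_0(u)$. If $w$ minimizes $\langle u,Q_wu\rangle$ over $G$, then the function $J\mapsto\langle J^\top w-\Gamma(J),\Gamma(J)\rangle$ vanishes at $\bar J$. It is nonnegative by (2), so its derivative at $\bar J$ is zero. Suppose that there are two distinct minimizers, and let $d$ be their difference. Subtracting the two derivatives, we get

$$\rho\langle\dot J^\top d,u\rangle+\langle Q_du,D\Gamma(\bar J)\dot J\rangle=0\quad\text{for all }\dot J .$$

The choice $\dot J=du^\top$ shows that $Q_du\ne0$. The choices $\dot J=J_0(\xi)$, for $\xi\in\mathbb R^n$, show that $Dg_0(u)^\top Q_du=-\rho\,Q_du$. So $-\rho$ is an eigenvalue of $Dg_0(u)$, which is impossible at a sink.

The minimizer $w$ is therefore unique. Hence it is one of the $\ell$ vertices of $G$, and $Q_wu=g_0(u)=\rho u$. At $\bar J$, inequality (2) is strict for all the other vertices. It follows that $\Gamma(J)=J^\top w$ near $\bar J$, and so $Dg_0(u)=Q_w$. Since $\beta L<1$, the sink condition now says exactly that $\rho$ is the smallest eigenvalue of $Q_w$. This proves (i).

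(ii) We have $\nabla f_w(x(w)+tu)=t\rho u$. Let $t_u$ be the least $t\ge0$ such that

$$\langle\nabla f_{w'}(x(w)),u\rangle+t\big(\langle u,Q_{w'}u\rangle-\rho\big)\ge0$$

for all vertices $w'\ne w$. The coefficients of $t$ are positive, so these inequalities hold for all $t\ge t_u$. For such $t$, (2) gives $g(x(w)+tu)=t\rho u$, and thus

$$T(x(w)+tu)=x(w)+(1-\beta\rho)tu .$$

In the proof of Lemma 6.1, $M$ can be taken as large as we wish. For large $M$, the points of this half-line with $s\ge M$ have infinite backward orbits in $W$, so they form $\psi([M,\infty))$. The formula follows from (13) and $\Phi\circ T=\Phi$.

(iii) The set $S=x(G)$ is connected. If it were a single point, both gradients would vanish there, against (14).

We claim that $\dot x=-g(x)$ has unique forward solutions. Where $\nabla f_{w^1}\ne\nabla f_{w^2}$, the field $g$ is locally Lipschitz, by Lemma 3.1. Suppose that both gradients equal $h$ at the initial point. Along any solution we have $\nabla f_{w^1}-\nabla f_{w^2}=-tQ_dh+o(t)$, and so

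$$\langle\nabla f_{w^2}-\nabla f_{w^1},\nabla f_{w^i}\rangle=t\langle h,Q_dh\rangle+o(t),\qquad i=1,2 .$$

By (2) and (14), for small $t>0$ the field $g$ equals $\nabla f_{w^1}$ along the solution if $\langle h,Q_dh\rangle>0$, and $\nabla f_{w^2}$ otherwise. In both cases the solution locally satisfies a fixed affine differential equation. This proves the claim.

Let $\chi$ be the solution starting at $x(w)+t_uu$. As $\beta\to0$, the segment in (ii) shrinks to this point. The runs starting on the segment are uniformly bounded Euler polygons for the equation. By the Arzelà–Ascoli theorem and uniqueness, they converge to $\chi$, uniformly on bounded time intervals. Using (5) with $k=\lceil\tau/\beta\rceil$, we obtain

$$\limsup_{\beta\to0}\ \max_{x\in\Lambda_u}\|x-\chi(\tau)\|\le\text{const}\cdot\exp(-\mu\tau)\quad\text{for every }\tau>0 .$$

Hence $\chi(\tau)$ converges as $\tau\to\infty$, and $\Lambda_u$ shrinks to its limit.

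Finally, $Q_d$ is invertible for almost every $Q$, and then the two gradients agree at exactly one point. Adding the same linear function to $f_{w^1}$ and $f_{w^2}$ keeps this point fixed and translates the common gradient arbitrarily. So (14) holds for almost every choice of the linear terms. □

For $K=\mathbb R^m_+$ and $n\ge m$, the bound $2m$ on the number of sinks is attained. Let $e_i$ be the canonical basis vectors of $\mathbb R^n$. For any nondegenerate tuple close to $Q_i=2I-e_ie_i^\top$, $i=1,\dots,m$, the two unit eigenvectors for the smallest eigenvalue of each matrix are sinks.

We end by showing that nondegeneracy cannot be omitted.

**Example 6.5.** Let $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and $3\le m\le n$. Take $f_1(x)=\|x\|^2/2$ and $f_i(x)=\|x-a_i\|^2$ for $i\ge2$, with $a_2,\dots,a_m$ linearly independent. Then $S$ is an $(m-1)$-dimensional simplex. By (2), $T(x)=(1-\beta)x$ whenever $\|x\|\ge2\max_i\|a_i\|$.

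Let $U$ be any nonempty relatively open subset of $S$. By Theorem 4.3 and continuity, $\Phi$ maps some ball $O$ in that outer region into $U$. It then maps every dilate $(1-\beta)^{-k}O$ into $U$ as well. If $Y$ is uniformly distributed on the unit ball, these dilates give

$$\liminf_{R\to\infty}\mathbb P\big(\Phi(RY)\in U\big)>0 .$$

So, for this problem, distant random starts do explore the whole solution set.

## 7 Final remarks

Under our hypotheses, the expectation in [8] holds as a statement about reachable points when $m\le n$, but it generically fails as a statement about distant random starts. Enlarging the sampling region may seem a safe way of covering an unknown solution set, yet it concentrates the output near finitely many curves. Since $f$ is injective on $S$, the solutions that are missed correspond to efficient values that are missed too. Example 6.5 suggests that test problems with isotropic Hessians can hide this effect.

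Our results have several restrictions. Condition (3) excludes runs in which backtracking takes place. In that case the iteration map is in general discontinuous and Lemma 5.1 does not apply. We have not treated constraints that become active, because a projection may collapse open sets and the proof of Proposition 5.4 then breaks down. The statement on measure in Theorem 6.2 has content only when some solution is regular, which requires $m\le n+1$. For any $m$, however, Theorem 4.3 shows that interior points of $S$ are never reached from outside $S$. Finally, Corollary 6.3 gives no rate, and we leave open how fast the number of starts must grow with $R$ in order to cover $S$.
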